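# On the Completeness of the Fenchel Game

Claude

*Autonomous unpublished manuscript*

## 1 Oracle Complexity via No-Regret Learning

The method of Frank and Wolfe [11], which dates from 1956, minimizes a convex function with $L$-Lipschitz gradient over a set of diameter $D$ to accuracy $2LD^2/(T+2)$ in $T$ steps, whatever the norm [14]. Six decades later, Abernethy and Wang [1] noticed that its iterates come from two online learners playing the zero-sum game with payoff $f^*(x)-\langle x,y\rangle$, now called the *Fenchel game*. Other pairs of learners have since produced Nesterov's acceleration and many more methods [23]. In this work the implication runs one way: small regret gives fast optimization.

We prove two converses. First, on any class of domains closed under products, no deterministic first-order algorithm beats the game by more than a universal constant factor. Second, every dimension-free guarantee of a nondegenerate fixed-step method *is* a regret bound, with no loss in the constant.

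A *geometry* $\Gamma=(E,\|\cdot\|,Y)$ is a finite-dimensional normed space with a compact convex set $Y$ of diameter $D>0$. The set and the norm need not be related. Fix $\nu\in[0,1]$ and $L>0$, and consider the convex functions $f:E\to\mathbb R$ with

$$\|g-g'\|_*\le L\|w-w'\|^\nu\qquad\text{for all } g\in\partial f(w),\ g'\in\partial f(w').\tag{1}$$

Thus $\nu=1$ is the smooth case and $\nu=0$ the nonsmooth one. An algorithm asks for the value and a subgradient of $f$ at $T$ points of $E$ and returns $\hat w\in Y$. Let $\mathrm{err}_T(\Gamma)$ be the best worst-case bound on $f(\hat w)-\min_Yf$ among all deterministic algorithms.

On the learning side, let $h(z)=\max_{y\in Y}\langle z,y\rangle$ and let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. A *tree* is a sequence of maps $a_t=a_t(\sigma_1,\dots,\sigma_{t-1})$ into the dual unit ball. Put

$$r_T(\Gamma):=\frac1T\max_{\text{trees}}\ \mathbb E\,h\Big(\sum_{t=1}^T\sigma_ta_t\Big).$$

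The optimal average regret of online linear optimization over $Y$, with losses in the dual unit ball, lies between $r_T$ and $2r_T$ [19].

We say that $\Gamma'=(E',\|\cdot\|',Y')$ *contains $n$ copies* of $\Gamma$ if there is a linear map $J:(E^*)^n\to(E')^*$ such that

- $\|Jx\|'_*\le\max_i\|x^i\|_*$ for all $x$, and
- for each $u\in Y^n$ some $u'\in Y'$ satisfies $\langle Jx,u'\rangle=\frac1n\sum_i\langle x^i,u^i\rangle$ for all $x$.

The basic example is $Y'=Y^n$ with the norm $(\frac1n\sum_i\|w^i\|^p)^{1/p}$, for any $p\in[1,\infty]$. A family of geometries is *closed under products* if, for each member and each $n$, some member contains $n$ copies of it.

**Theorem 1.** *Let $\Gamma$ be any geometry, let $T\ge1$, and write $r_T=r_T(\Gamma)$.*

*(a) Two learners playing the Fenchel game on $\Gamma$ with weights $\alpha_t\propto t$ use $T$ subgradients and achieve error at most $482\,L\,r_T^{1+\nu}/T^\nu$.*

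*(b) If $\Gamma'$ contains $32(T+1)^3$ copies of $\Gamma$, then $\mathrm{err}_T(\Gamma')\ge2^{-11}L\,r_T^{1+\nu}/T^\nu$.*

*Hence, for every family closed under products and up to universal constants,*

$$\sup_\Gamma\mathrm{err}_T(\Gamma)\ \asymp\ \frac{L}{T^\nu}\Big(\sup_\Gamma r_T(\Gamma)\Big)^{1+\nu}.$$

On such a family, the $1/T$ rate of Frank-Wolfe can be improved for smooth objectives *if and only if* no-regret learning is possible. The improvement is the square of the average regret. Because the constants are universal, the theorem also sharpens the classical cases.

**Corollary 1.** *Let $\Gamma$ be $\ell_p^m$ with its unit ball, let $\frac1p+\frac1q=1$, and let $m\ge32(T+1)^4$. Up to universal constants,*

$$\mathrm{err}_T(\Gamma)\asymp\begin{cases}L\,T^{-\nu-(1+\nu)/p},&2\le p\le\infty,\\[2pt] L\,T^{-\nu}\big(\min\{q,\log m,T\}/T\big)^{(1+\nu)/2},&1\le p\le2.\end{cases}$$

The best earlier lower bounds we know for these classes are those of Guzmán and Nemirovski [13], which extend [17] and need only dimension $O(T)$. For $p\ge2$ they lose a factor $\min\{p,\log T\}^\nu$. For $p<2$ they lose $(\log T)^\nu$ and have no factor growing with $q$ or $m$. Corollary 1 shows that Frank-Wolfe is optimal on the cube up to a constant. It also shows that the $\log m$ in the rates of mirror descent and accelerated mirror descent on the $\ell_1$ ball is necessary.

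For general geometries, mirror descent is known to be nearly optimal for *online* problems [20], and a suitable regularizer removes the logarithmic loss [12]. Sridharan [21] bounded the complexity of nonsmooth optimization from below by a non-sequential quantity, which nearly matches regret under further assumptions on the space. Accelerated upper bounds on general domains appear in [7].

The product hypothesis cannot be dropped. Cutting planes beat regret in fixed dimension, and Bullins et al. [5] beat it for mismatched $\ell_p$ norms. By Theorem 1(b), the faster rate is always lost on $O(T^3)$ copies of the domain.

### 1.1 A Primer on the Fenchel Game

The game lasts $N$ rounds, with positive weights $\alpha_t$ summing to one. In round $t$ the $y$-player picks $y_t\in E$, and the $x$-player answers with $x_t\in E^*$. Write $\bar x,\bar y$ for the weighted averages, and define

$$\mathcal R^y(u):=\sum_t\alpha_t\langle x_t,y_t-u\rangle,\qquad \mathcal R^x:=f^*(\bar x)-\sum_t\alpha_t\langle x_t,y_t\rangle+f(\bar y).$$

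The first quantity is the usual regret against $u$. The usual regret of the $x$-player has $\sum_t\alpha_tf^*(x_t)$ in place of $f^*(\bar x)$, so ours is what remains of it after Jensen's inequality. Theorem 1 holds with either definition, while Theorem 2 below uses ours. Since $f^*(\bar x)\ge\langle\bar x,u\rangle-f(u)$,

$$f(\bar y)-f(u)\le\mathcal R^x+\mathcal R^y(u).\tag{2}$$

We need two strategies for the $x$-player.

(`BeTheLeader`) Let $w_t$ be the weighted average of $y_1,\dots,y_t$, and play $x_t\in\partial f(w_t)$. This is a best response to the opponent's average.

(`BeTheLeaderOnAverage`) Here we only ask that an average of the player's *own* moves be a best response. Let $P,Q$ be lower triangular, row-stochastic matrices with positive diagonals. Play the unique $x_t$ for which

$$w_t=\sum_{s\le t}P_{ts}y_s,\qquad \sum_{s\le t}Q_{ts}x_s=g_t,\tag{3}$$

where $g_t\in\partial f(w_t)$ is the oracle's answer. We call $(\alpha,P,Q)$ a *scheme* if

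$$M:=Q^{-\top}\operatorname{diag}(\alpha)P^{-1}$$

has off-diagonal entries $-\lambda_{ij}\le0$, row sums $\beta_i\ge0$, and column sums $(0,\dots,0,1)$.

`BeTheLeader` is the scheme with $Q=I$ and $P_{ts}=\alpha_s/(\alpha_1+\dots+\alpha_t)$. It has $\beta=\alpha$, and its only nonzero $\lambda_{ij}$ are $\lambda_{t,t-1}=\alpha_1+\dots+\alpha_{t-1}$.

**Lemma 1.** *Let $\Delta_{ij}=f(w_j)-f(w_i)-\langle g_i,w_j-w_i\rangle$. For every scheme and every sequence $y_1,\dots,y_N$, we have $\bar y=w_N$, $\bar x=\sum_i\beta_ig_i$, and*

$$\mathcal R^x=\Big(f^*(\bar x)-\sum_i\beta_if^*(g_i)\Big)-\sum_{i\ne j}\lambda_{ij}\Delta_{ij}\ \le\ 0.$$

*Proof.* The rows of $P^{-1}$ and $Q^{-1}$ sum to one. Hence $\alpha^\top P^{-1}=\mathbf 1^\top M$ and $Q^{-\top}\alpha=M\mathbf 1$, which identifies the two averages. For the same reason,

$$\sum_t\alpha_t\langle x_t,y_t-u\rangle=\sum_{i,j}M_{ij}\langle g_i,w_j-u\rangle.\tag{4}$$

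Take $u=0$ and substitute $\langle g_i,w_j\rangle=f^*(g_i)+f(w_j)-\Delta_{ij}$ to obtain the formula. Its sign follows from convexity, since $\sum_i\beta_i=1$. $\square$

If $E$ is Euclidean and $f$ is $L$-smooth, then $f^*$ is $1/L$-strongly convex, and Lemma 1 gives

$$\mathcal R^x\le-V,\qquad V:=\frac1{2L}\Big(\sum_{i\neq j}\lambda_{ij}|g_i-g_j|^2+\sum_i\beta_i|g_i-\bar x|^2\Big).\tag{5}$$

When smoothness is not assumed we write $L=\infty$ and $V=0$.

### 1.2 Regret Bounds via Convergence Guarantees

Theorem 1 concerns the best possible rate. We now ask whether a *given* method, with its exact constant, is explained by the game.

Fix $N$ and $L\in(0,\infty]$. An *environment* consists of

- a Euclidean space $E$ and a convex set $X\subset E$ of allowed gradients;
- a bound $B:E\to[0,\infty]$ that is finite somewhere;
- a *method*, meaning arbitrary maps $w_t=W_t(g_1,\dots,g_{t-1})$ defined on $X^{t-1}$, for $t\le N$.

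The starting point, and any linear optimization oracle, projection or mirror map, are part of the maps $W_t$. An *objective* is an $L$-smooth convex $f:E\to\mathbb R$ whose subgradients lie in $X$. A *run* on $f$ is a sequence with $g_t\in\partial f(w_t)$ for all $t$.

A family of environments is *closed under products* if, for any $n$ members (repeats allowed), it has a member on $E_1\times\dots\times E_n$ as follows. The inner product is the average of the $n$ inner products, $X\supset\prod_iX_i$, $B(u)\le\frac1n\sum_iB_i(u^i)$, and the method acts block by block.

This is our meaning of a dimension-free guarantee. It covers:

- any Frank-Wolfe variant with fixed coefficients, over all sets $Y$ of diameter at most $D$ and all their oracles, with $B$ constant on $Y$ and infinite outside;
- any fixed-step gradient or projected gradient method, with $B(u)=c|u-w_1|^2$ on the feasible set;
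- nonlinear coordinatewise methods such as diagonal AdaGrad, with bounds that add over coordinates.

It does not cover line searches, which couple the blocks.

The family is *nondegenerate* if some run has $\Delta_{ij}>|g_i-g_j|^2/(2L)$ for all $i\ne j$. It suffices that the iterates be distinct on one objective which agrees, near the iterates, with a quadratic whose Hessian eigenvalues lie in $(0,L)$.

Given a scheme, a method becomes a strategy for the $y$-player.

(`Simulate`) Feed the averages $g_s=\sum_{k\le s}Q_{sk}x_k$, $s<t$, to the method. When it returns $w_t$, play the $y_t$ that solves $w_t=\sum_{s\le t}P_{ts}y_s$.

This learner never sees $f$. Its moves may leave the feasible set, but their average is $w_N$. By induction on $t$, playing it against `BeTheLeaderOnAverage` reproduces the method's iterates exactly.

**Theorem 2.** *For a nondegenerate family closed under products, the following are equivalent.*

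*(i) In every environment, every run on every objective satisfies $f(w_N)-f(u)\le B(u)$ for all $u$.*

*(ii) For each $\epsilon>0$ there is a scheme, the same for all environments, under which `Simulate` satisfies*

$$\mathcal R^y(u)\le B(u)+V+\epsilon\max_{i,j}|\langle g_i,w_j-u\rangle|\tag{6}$$

*for all $u$ and all sequences $x_1,\dots,x_N$ whose averages $g_t$ lie in $X$.*

The sequences in (ii) are adversarial. They include all sequences in $X$ and need not come from any function. The term $V$ cancels against (5), and the last term vanishes as $\epsilon\to0$, so (2) returns exactly the bound $B$.

The proof first finds Lagrange multipliers for the convexity inequalities. For fixed-step methods these are the certificates of performance estimation [8, 22]. Our product argument for nonlinear methods is in the spirit of the lossless S-procedure [16].

Such a certificate is not yet a regret bound, because it can pair a gradient with *future* iterates. This happens for the silver step sizes [2]. We restore causality by a triangular factorization, an idea that Zames and Falb [24] used for multipliers in control theory. Section 6 shows that the matrix $Q$ is needed.

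## 2 Proof of Theorem 1(a)

Write $r=r_T$. Consider the constant tree at a dual unit vector $a$ with $h(a)+h(-a)=D$. Khintchine's inequality $\mathbb E|\sum_{t\le T}\sigma_t|\ge\sqrt{T/2}$ then gives

$$r_T\ge D/\sqrt{8T}.\tag{7}$$

We build the $y$-player from an extremal potential, following Burkholder's method [10, 20].

**Lemma 2.** *There is a convex $U:E^*\to\mathbb R$ with $U\ge h$, $U(0)\le Tr$ and $\partial U(z)\subset Y$, such that for all $z,a$ and all $y\in\partial U(z)$,*

$$U(z+a)\le U(z)+\langle a,y\rangle+r\,(4+3\|a\|_*^2).$$

*Proof.* Define

$$U(z)=\sup\ \mathbb E\Big[h\Big(z+\sum_{t\le\tau}\sigma_ta_t\Big)-r\tau\Big],$$

where the supremum is over all trees and all bounded stopping times $\tau$. Then $U$ is convex, and $\tau=0$ gives $U\ge h$.

To bound $U(0)$, cut the sum into stretches of $T$ steps and use the subadditivity of $h$. Given the first $kT$ signs, the next stretch contributes at most $Tr\cdot\mathbf 1\{\tau>kT\}$ in expectation. The total is at most $Tr\,\mathbb E\lceil\tau/T\rceil\le Tr+r\,\mathbb E\tau$. Thus $U(0)\le Tr$.

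Subadditivity also gives $U(z+v)\le U(z)+h(v)$. So $U$ is finite, and each subgradient $y$ satisfies $\langle v,y\rangle\le h(v)$ for all $v$. This means $y\in Y$.

For $\|a\|_*\le1$, taking the step $\sigma_1a$ and then continuing near-optimally shows that

$$U(z+a)+U(z-a)-2U(z)\le2r.$$

For general $a$, let $k=\lfloor\|a\|_*\rfloor+1$ and $\varphi(j)=U(z+ja/k)-U(z)-\frac jk\langle a,y\rangle$. We have $\varphi(0)=0$ and $\varphi(-1)\ge0$, and the second differences of $\varphi$ are at most $2r$. Hence $\varphi(k)\le rk(k+1)\le r(4+3\|a\|_*^2)$. $\square$

The $x$-player uses `BeTheLeader`, and the $y$-player uses $U$ optimistically [18]. This is the pairing in the anytime online-to-batch conversion of [6]. The potential depends only on $\Gamma$ and $T$, and we make no claim about the cost of evaluating it.

**Algorithm 1** Fenchel game dynamics in an arbitrary geometry

1: **Input:** $w_0\in Y$, $x_0\in\partial f(w_0)$, step size $\eta$
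2: **for** $t=1,\dots,T$ **do**
3: $\quad y_t\in\partial U\big(-\eta\,(\sum_{s<t}s\,x_s+t\,x_{t-1})\big)$
4: $\quad w_t\leftarrow(1-\frac2{t+1})\,w_{t-1}+\frac2{t+1}\,y_t$
5: $\quad x_t\in\partial f(w_t)$ (for $t=T$, used only in the analysis)
6: **end for**
7: **Output:** $w_T$

The weights are $\alpha_t=t/A$ with $A=T(T+1)/2$. Set

$$\rho=r/T,\qquad\kappa=L\rho^\nu,\qquad\eta=1/(48\kappa T).$$

We begin with the $y$-player. Let $z_t=-\eta\sum_{s\le t}s\,x_s$ and $\tilde z_t=z_{t-1}-\eta t\,x_{t-1}$, and put $e_t=r(4+3\eta^2t^2\|x_t-x_{t-1}\|_*^2)$. Then

$$
\begin{aligned}
(\text{Lemma 2})\qquad U(z_t)&\le U(\tilde z_t)+\langle z_t-\tilde z_t,y_t\rangle+e_t\\
(\text{convexity})\qquad&\le U(z_{t-1})-\eta t\langle x_t,y_t\rangle+e_t.
\end{aligned}
$$

Sum over $t$, and use $U(0)\le Tr$ and $U(z_T)\ge\langle z_T,u\rangle$ for $u\in Y$. This gives

$$A\,\mathcal R^y(u)\le\frac{5Tr}\eta+3r\eta\sum_{t=1}^Tt^2\|x_t-x_{t-1}\|_*^2.\tag{8}$$

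We turn to the $x$-player. For any $v$, bound $f(w_{t-1}+v)$ from below by the tangent at $w_t$, and from above by (1). This yields

$$\Delta_{t,t-1}\ge\langle x_t-x_{t-1},v\rangle-L\|v\|^{1+\nu}.$$

Since $L\|v\|^{1+\nu}\le\kappa\rho+\kappa\|v\|^2/\rho$, optimizing over $v$ gives

$$\Delta_{t,t-1}\ge\frac\rho{4\kappa}\|x_t-x_{t-1}\|_*^2-\kappa\rho.$$

Here $A\lambda_{t,t-1}=t(t-1)/2$, which is at least $t^2/4$ for $t\ge2$. By Lemma 1,

$$A\,\mathcal R^x\le-\frac\rho{16\kappa}\sum_{t=2}^Tt^2\|x_t-x_{t-1}\|_*^2+\frac{\kappa\rho T^3}6.\tag{9}$$

As $3r\eta=\rho/(16\kappa)$, the sums in (8) and (9) cancel except for $t=1$. For that term, (7) gives $\|x_1-x_0\|_*^2\le\kappa^2(D/\rho)^{2\nu}\le8\kappa^2T^3$. We conclude from (2) that

$$f(w_T)-f(u)\le\frac{(240+\frac12+\frac16)\,\kappa rT^2}{A}\le482\,\kappa r=\frac{482\,L\,r^{1+\nu}}{T^\nu}.\qquad\square$$

## 3 Proof of Theorem 1(b)

Let $N=T+1$, $n=32N^3$ and $\gamma=r_N(\Gamma)/4$. Translating $Y$ by one of its points $u_0$, and $Y'$ by the point associated with $(u_0,\dots,u_0)$, we may assume that $0\in Y$. Then $|\langle a,u\rangle|\le D$ whenever $\|a\|_*\le1$ and $u\in Y$.

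An online adversary may contradict its earlier moves, whereas an oracle must stay consistent with one function. The copies let us make each new vector invisible at every point queried so far.

**Lemma 3.** *Suppose points $w_1,\dots,w_N\in E'$ are presented one at a time, adaptively. One can answer each $w_t$ with a vector $d_t$ so that*

$$\|d_t\|'_*\le1,\qquad\langle d_t,w_s\rangle=0\quad(s\le t),$$

*and so that, at the end, some $u'\in Y'$ has $\langle d_t,u'\rangle\ge\gamma$ for all $t$.*

Trading martingales for weakly null trees in a space of vector-valued functions is a known idea in Banach space theory [15]. The rounding step below is that of Beck and Fiala [4].

*Proof.* Take an optimal tree of depth $N$, and let $u(\sigma)\in Y$ attain $h(\sum_t\sigma_ta_t)$. The numbers $\mu_t=\mathbb E\langle\sigma_ta_t,u(\sigma)\rangle$ sum to $Nr_N$.

*Equalizing the levels.* Each of the $n$ blocks walks down its own copy of the tree during time slots $j=1,\dots,2N$. Give each delay $k\in\{0,\dots,N-1\}$ to $n/N$ blocks. In slot $j$, a block with delay $k$ emits $\sigma_{j-k}a_{j-k}$, computed from its own signs. It emits $0$ if $j-k\notin\{1,\dots,N\}$. The block's *margin* in a slot is the pairing of the emitted vector with the block's final point $u(\sigma)$.

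With random signs, let $m_j$ be the expected margin in slot $j$, averaged over blocks. For $1\le j\le N$,

$$m_j=\frac1N\sum_{t\le j}\mu_t,\qquad m_{j+N}=\frac1N\sum_{t>j}\mu_t.$$

These two numbers sum to $r_N$. So there are slots $j_1<\dots<j_N$ with $m_{j_t}\ge r_N/2$.

*Choosing the signs.* When $w_t$ arrives, we process the slots up to $j_t$. We let $d_t$ be the image under $J$ of the vectors emitted in slot $j_t$. After answering $w_N$, we process the remaining slots.

Initially every block is *live*. For a live block $i$, let $Z^i_l$ be its expected margin in slot $j_l$, given its signs so far and with future signs random. Fixing its next sign to $s^i=\pm1$ changes this number to $Z^i_l+s^ic^i_l$ for some $c^i_l$.

In each slot we choose numbers $s^i\in[-1,1]$, in place of signs, for the live blocks that need one. We impose two groups of homogeneous linear equations:

- the image under $J$ of the emitted vectors vanishes at every point presented so far;
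- $\sum_is^ic^i_l=0$ for $l=1,\dots,N$.

There are at most $2N$ equations, and $s=0$ solves them. Choose a vertex of the resulting polytope. It has at most $2N$ coordinates outside $\{-1,1\}$. We *retire* these blocks after the current slot: they emit $0$ from then on, their final point is $0$, and all their $Z^i_l$ are set to $0$.

The average $\frac1n\sum_iZ^i_l$ changes only through retirements, by at most $D/n$ each. There are at most $4N^2$ retirements. By (7) and $N\ge2$, its final value is at least

$$\frac{r_N}2-\frac{4N^2D}{n}=\frac{r_N}2-\frac D{8N}\ge\frac{r_N}4.$$

That final value equals $\langle d_l,u'\rangle$, where $u'\in Y'$ is associated with the blocks' final points. Every emitted vector lies in the dual unit ball, so $\|d_t\|'_*\le1$. $\square$

Next we smooth the maximum of the functions $\ell_t=-\langle d_t,\cdot\rangle$. Smoothing by infimal convolution, as in [13], costs a logarithm. We avoid this cost because only *later* pieces have to be hidden behind earlier ones. For $\delta>0$ define

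$$\psi(s)=\begin{cases}0,&s\le0,\\ s-\delta(1-e^{-s/\delta}),&s>0,\end{cases}\qquad F_N=\ell_N,\qquad F_t=\ell_t+\psi(F_{t+1}-\ell_t).$$

**Lemma 4.** *If the $d_t$ lie in the dual unit ball, then:*

1. *$F_1$ is convex and differentiable, and its gradient lies in the dual unit ball and is $4/\delta$-Lipschitz;*
2. *$\ell_N-N\delta\le F_1\le\max_t\ell_t$;*
3. *if $\ell_j(w)=0$ for all $j\ge t$, then $F_1(w)$ and $\nabla F_1(w)$ are determined by $w$ and $d_1,\dots,d_t$.*

*Proof.* The function $\psi$ is convex, nondecreasing and $C^1$, so by induction each $F_t$ is convex and $C^1$. With $\theta_t=\exp(-(F_{t+1}-\ell_t)_+/\delta)$ we have

$$\nabla F_t=\theta_t\nabla\ell_t+(1-\theta_t)\nabla F_{t+1}.$$

Thus all gradients lie in the dual unit ball.

Move along a line at unit speed, and let a dot denote the derivative along it. The function $F_{t+1}-\ell_t$ is $2$-Lipschitz, so $|\dot\theta_t|\le2\theta_t/\delta$ almost everywhere. If $\nabla F_{t+1}$ is $4/\delta$-Lipschitz, then $G=\nabla F_t$ is Lipschitz and, almost everywhere,

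$$\|\dot G\|'_*\le2|\dot\theta_t|+(1-\theta_t)\frac4\delta\le\frac4\delta.$$

This proves the first claim by downward induction.

The second claim follows from $s-\delta\le\psi(s)\le s_+$. For the third, $\psi(0)=\psi'(0)=0$ gives $F_t(w)=0$ and $\nabla F_t(w)=-d_t$. The rest of the recursion involves only $d_1,\dots,d_{t-1}$. $\square$

We can now finish the proof. Put $\delta=\gamma/(2N)$ and $f=\frac L2(\delta/2)^\nu F_1$. By Lemma 4,

$$\|\nabla F_1(w)-\nabla F_1(w')\|'_*\le\min\{2,\ 4\|w-w'\|'/\delta\}\le2\,(2\|w-w'\|'/\delta)^\nu,$$

so $f$ satisfies (1).

Given a deterministic algorithm, present its queries $w_1,\dots,w_T$ and then its output $w_N$ to Lemma 3. Every $d_j$ with $j\ge t$ will vanish at $w_t$. By Lemma 4(3), we can therefore answer query $t$ as soon as $d_t$ is chosen, and the answer is correct for the final function $f$.

By Lemma 4(2), $F_1(w_N)\ge-\gamma/2$ while $F_1(u')\le-\gamma$. The algorithm's error is thus at least

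$$\frac L2\Big(\frac\delta2\Big)^\nu\frac\gamma2=\frac L{N^\nu}\Big(\frac{r_N}{16}\Big)^{1+\nu}.$$

Finally, $N\le2T$, and padding a tree with a zero level shows that $r_N\ge r_T/2$. This gives the constant $2^{-11}$. $\square$

## 4 Proof of Theorem 2

Assume (ii), and fix a run and a point $u$. For any scheme, define the moves $x_t,y_t$ by (3). Combining (2), (5) and (6) gives

$$f(w_N)-f(u)\le B(u)+\epsilon\max_{i,j}|\langle g_i,w_j-u\rangle|.$$

The maximum does not depend on the scheme, so letting $\epsilon\to0$ proves (i).

The converse rests on two lemmas. A *transcript* consists of an environment, arbitrary vectors $g_1,\dots,g_N\in X$ and $g_0\in E$, the method's responses $w_t$, and a point $u$ with $B(u)<\infty$. Its *score* is the vector $s$ with entries, for $1\le i\ne j\le N$,

$$s_{ij}=\langle g_i,w_i-w_j\rangle-\frac{|g_i-g_j|^2}{2L},\qquad s_{i0}=\langle g_i,w_i-u\rangle-\frac{|g_i-g_0|^2}{2L}-B(u).$$

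A *flow* is a nonnegative vector $\lambda$ with the same indices such that

$$\sum_{i,j}\lambda_{ij}(\phi_i-\phi_j)=\phi_N\qquad\text{for all }\phi_1,\dots,\phi_N,\text{ where }\phi_0=0.\tag{10}$$

**Lemma 5.** *If (i) holds, then some flow satisfies $\lambda\cdot s\le0$ for the score $s$ of every transcript.*

*Proof.* Consider the open convex cone

$$C=\{s:\ \text{there is }\phi\text{ with }\phi_0=0,\ \phi_N>0\text{ and }s_{ij}>\phi_i-\phi_j\text{ for all }i,j\}.$$

We first show that no score lies in $C$, using the interpolation argument of [22]. Suppose one does. Put $\ell_i(w)=\phi_i+\langle g_i,w-w_i\rangle$. For $\theta$ in the probability simplex on $\{1,\dots,N\}$, put $g_\theta=\sum_i\theta_ig_i$, and define

$$f(w)=\max_\theta\sum_i\theta_i\Big(\ell_i(w)+\frac{|g_i-g_\theta|^2}{2L}\Big).$$

The conjugate of $f$ is $|g|^2/(2L)$ plus a polyhedral convex function with domain $\operatorname{conv}\{g_1,\dots,g_N\}\subset X$. So $f$ is an objective. The mean minimizes the mean squared distance, so for every vector $g$,

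$$\max_i\ell_i(w)\le f(w)\le\max_i\Big(\ell_i(w)+\frac{|g_i-g|^2}{2L}\Big).$$

Taking $(w,g)=(w_j,g_j)$ gives $f(w_j)=\phi_j$ and $g_j\in\partial f(w_j)$, so the transcript is a run on $f$. Taking $(w,g)=(u,g_0)$ gives $f(u)\le-B(u)$. Hence $f(w_N)-f(u)>B(u)$, contradicting (i).

No convex combination of scores lies in $C$ either. Otherwise, since $C$ is open, a uniform average of finitely many scores would lie in $C$. The product of those transcripts has a score at least as large in every entry, and that score would also lie in $C$.

We can therefore separate the scores from the cone: some $\lambda\neq0$ is nonpositive on all scores and nonnegative on $C$. The latter property forces $\lambda\ge0$. It also forces the left side of (10) to be nonnegative whenever $\phi_N>0$, and hence to equal $c\,\phi_N$ for some $c\ge0$. Setting $\phi_1=\dots=\phi_N=1$ shows that $c=\sum_i\lambda_{i0}$.

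Suppose $c=0$, so that every $\lambda_{i0}$ vanishes. The nondegenerate run has $s_{ij}>f(w_i)-f(w_j)$ for all $i\ne j$ in $\{1,\dots,N\}$. Its score then satisfies $\lambda\cdot s>0$, which is impossible. So $c>0$, and we divide by it. $\square$

The second lemma is the triangular factorization of an M-matrix [9], with its row and column sums tracked.

**Lemma 6.** *Let $M$ be an $N\times N$ matrix with nonpositive off-diagonal entries, positive row sums, column sums $(0,\dots,0,1)$, and $M_{Nj}<0$ for $j<N$. Then $M$ is the matrix of a scheme.*

*Proof.* Write

$$M=\begin{pmatrix}M'&-b\\-c^\top&m\end{pmatrix}=\begin{pmatrix}M'-bc^\top/m&0\\0&0\end{pmatrix}+\frac1m\begin{pmatrix}-b\\m\end{pmatrix}\begin{pmatrix}-c\\m\end{pmatrix}^{\!\top},$$

with $b,c\ge0$. Let $\rho>0$ and $\kappa>0$ be the sums of the last row and the last column. The rank-one term is $\alpha_Nq_Np_N^\top$, where

$$\alpha_N=\rho\kappa/m,\qquad q_N=(-b,m)/\kappa,\qquad p_N=(-c,m)/\rho.$$

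The matrix $M'-bc^\top/m$ has nonpositive off-diagonal entries. Its $i$th row sum exceeds that of $M$ by $b_i\rho/m$, and its $j$th column sum exceeds that of $M$ by $c_j\kappa/m$. So all its row and column sums are positive, and the same computation shows that further elimination steps preserve this.

We obtain $M=\sum_t\alpha_tq_tp_t^\top$ with $\alpha_t>0$. Each of $p_t,q_t$ is supported on $\{1,\dots,t\}$, sums to one, and is nonpositive before position $t$. In particular $\sum_t\alpha_t=\mathbf 1^\top M\mathbf 1=1$.

Let $P^{-1}$ and $Q^{-1}$ have rows $p_t$ and $q_t$. The relation $y_t=\sum_jp_{tj}w_j$ expresses $w_t$ as a convex combination of $y_t,w_1,\dots,w_{t-1}$, with positive weight on $y_t$. By induction $P$ is row-stochastic with positive diagonal, and the same holds for $Q$. $\square$

Now assume (i), and let $0<\epsilon<1$. Define $\lambda^0$ by $\lambda^0_{i0}=1/N$ for all $i$ and $\lambda^0_{Ni}=1/N$ for $1\le i<N$, with all other entries zero. This is a flow. Writing $\Theta=\max_{i,j}|\langle g_i,w_j-u\rangle|$, it satisfies $\lambda^0\cdot s\le3\Theta$.

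Replace the flow of Lemma 5 by $(1-\frac\epsilon3)\lambda+\frac\epsilon3\lambda^0$, so that $\lambda\cdot s\le\epsilon\Theta$ for every transcript. Let $M$ have off-diagonal entries $-\lambda_{ij}$ and row sums $\beta_i=\lambda_{i0}$. By (10) its column sums are $(0,\dots,0,1)$, so Lemma 6 provides a scheme.

Any sequence $x_t$ as in (ii) yields a transcript, in which we take $g_0=\bar x$. If $B(u)<\infty$, then

$$
\begin{aligned}
(\text{by (4)})\qquad\mathcal R^y(u)&=\sum_{i\ne j}\lambda_{ij}\langle g_i,w_i-w_j\rangle+\sum_i\beta_i\langle g_i,w_i-u\rangle\\
(\text{def. of }s)\qquad&=B(u)+V+\lambda\cdot s\\
&\le B(u)+V+\epsilon\Theta.
\end{aligned}
$$

If $B(u)=\infty$ there is nothing to prove. $\square$

## 5 Recovering the sharp rates on $\ell_p$ balls

*Proof of Corollary 1.* Let $n=32(T+1)^3$ and $d=\lfloor m/n\rfloor$. Then $d\ge T+1$ and $m\le d^{10}$. The ball of $\ell_p^m$ contains $n$ copies of the ball of $\ell_p^d$, through

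$$Jx=n^{-1/q}(x^1,\dots,x^n),\qquad u'=n^{-1/p}(u^1,\dots,u^n),$$

padded with zeros. By Theorem 1, it remains to bound $r_T$ from above in dimension $m$ and from below in dimension $d$. Here $h=\|\cdot\|_q$.

Let $p\ge2$. The scalar inequality $\frac12(|z+a|^q+|z-a|^q)\le|z|^q+|a|^q$ gives $\mathbb E\|\sum_t\sigma_ta_t\|_q^q\le T$. Thus $r_T\le T^{-1/p}$. Taking $a_t$ to be the $t$th basis vector attains this bound.

Let $p\le2$. We have three upper bounds.

- Trivially $r_T\le1$.
- The inequality $\frac12(\|z+a\|_q^2+\|z-a\|_q^2)\le\|z\|_q^2+(q-1)\|a\|_q^2$ of [3] gives $r_T\le\sqrt{q/T}$.
- If $q\ge\log m$, then $\|\cdot\|_q\le e\|\cdot\|_\infty$, and the sub-Gaussian maximal inequality gives $r_T\le e\sqrt{2\log(2m)/T}$.

For the lower bound, let $k=\lfloor\min\{q,\log_2d,T\}\rfloor$. Let $v_1,\dots,v_k$ be the columns of the matrix whose rows list $\{\pm\frac12\}^k$. Then $\|v_j\|_q\le1$ and $\|\sum_jc_jv_j\|_q\ge\frac12\sum_j|c_j|$. Use each $v_j$ in $\lfloor T/k\rfloor$ rounds. Khintchine's inequality gives $r_T\ge\frac14\sqrt{k/T}$. $\square$

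## 6 Recovering gradient descent with long steps

We close with a small instance of Theorem 2 in which the $x$-player has to average its own moves. Let $L=1$, $N=3$ and $X=E$, and consider

$$w_1=0,\qquad w_2=w_1-\tfrac75g_1,\qquad w_3=w_2-\tfrac95g_2,\qquad B(u)=\tfrac5{64}|u|^2.$$

**Theorem 3.** *This method satisfies (6) with $\epsilon=0$ for some scheme. Statement (ii) of Theorem 2 fails for it if schemes are required to have $Q=I$.*

*Proof.* Take $\alpha=(800,1232,1143)/3175$, with $w_1=y_1$, $g_1=x_1$, $g_3=x_3$ and

$$w_2=\frac{50w_1+77y_2}{127},\qquad w_3=\frac{16w_2+9y_3}{25},\qquad g_2=\frac{15x_1+112x_2}{127}.$$

This is a scheme with $\beta=(5,11,9)/25$. Its nonzero multipliers are $\lambda_{12}=\frac3{35}$, $\lambda_{21}=\frac27$ and $\lambda_{32}=\frac{16}{25}$. Expanding (4) and (5) gives

$$\max_u\big[\mathcal R^y(u)-B(u)\big]-V=-\tfrac{29}{8750}|g_1-g_2|^2-\tfrac9{625}|g_1-g_3|^2-\tfrac{19}{3125}|g_2-g_3|^2\le0.$$

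Now suppose (ii) holds with $Q=I$. The matrices $M$ are then lower triangular, and their row and column sums keep them bounded. Along a subsequence $\epsilon\to0$ they converge to a matrix for which, in dimension one,

$$\sum_{i,j}M_{ij}\,g_i(w_j-u)-V-\tfrac5{64}u^2\le0\qquad\text{for all }g,u.\tag{11}$$

Equality holds at $g=(1,1,1)$, $u=-\frac{32}5$, so the derivatives in $g_1$ and $g_2$ vanish there. With $a=\lambda_{21}$, this gives $\beta_1=\frac7{32}$ and $\beta_2=\frac{9+7a}{25}$. The first column sums to zero, so $a\le\beta_1$ and $\beta_2<0.422$.

On the other hand, take $g=(0,1,0)$ in (11). The second column sums to zero, so $V=a+\beta_2-\frac12\beta_2^2$. Maximizing over $u$ gives

$$\tfrac{37}{10}\beta_2^2\le a+\beta_2=\tfrac17(32\beta_2-9).$$

This requires $\beta_2>0.43$, a contradiction. $\square$
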